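# HOW MUCH DOES DATA MASKING HIDE? SHARP RATES FOR LEARNING FROM MASKED Z-VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the normal-means problem, the directional false discovery rate procedure ZDIRECT fits a prior to $m$ z-values, each of which may be known only up to a reflection. We ask how much information about the prior survives this masking. Among the two-to-one masks that are piecewise affine on the probability scale, every one except the sign flip $z\mapsto -z$ identifies the prior. When all observations carry the ZDIRECT mask, the minimax rate for estimating the distribution of the z-values is
$$m^{-1/2}\exp\{(1+o(1))\sqrt{\log m\,\log\log m}\}.$$
This holds in Kolmogorov distance over all priors, and in Hellinger distance over priors with a bounded exponential moment. Masking thus costs more than any power of $\log m$ and less than any power of $m$. If a fixed interval is left unmasked, the exponent has order $\sqrt{\log m}$ instead. Nonparametric maximum likelihood attains the Hellinger rate, provided the likelihood includes the Jacobian of the reflection.

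*Key words and phrases.* data masking, directional false discovery rate, Gaussian mixture, minimax rate.

## 1. Introduction

Data masking allows a multiple testing procedure to learn from the data it is about to test. Each statistic is paired with a decoy, the analyst sees only the unordered pair, and the withheld bit is used to calibrate the error rate (Lei and Fithian, 2018). Leung (2022) applied this device to sign declaration in the normal-means problem, where $z_i\sim N(\mu_i,1)$, $i=1,\dots,m$, are independent; see also Leung and Tran (2024). The resulting algorithm, ZDIRECT, declares the sign of $z_i$ for each $i$ in a set $\mathcal R$, and controls the directional false discovery rate
$$\mathrm{dFDR}=\mathbb E\left[\frac{|\{i\in\mathcal R:\operatorname{sgn}(z_i)\ne\operatorname{sgn}(\mu_i)\}|}{1\vee|\mathcal R|}\right]$$
for all fixed means. Following Leung and Sun (2022), it pairs $u_i=\Phi(z_i)$ with $T_Z(u_i)$, where
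$$T_Z(u)=\begin{cases}1/2-u,&0<u<1/2,\\ 3/2-u,&1/2<u<1.\end{cases}\tag{1.1}$$
To gain power, it estimates the prior $G$ of the working model
$$\mu_i\sim_{\text{i.i.d.}}G\tag{1.2}$$
from the masked data, and ranks hypotheses by their estimated local false sign rates (Stephens, 2017).

Can $G$ be learned from such data, and at what cost? The mask erases an infinite-dimensional space of perturbations. For example, adding a multiple of $\cos 2\pi u$ to the density of $u_i$ does not change the law of the pair. This perturbation moves mass between the rejection side and the acceptance side, which is exactly the balance that ZDIRECT needs to know.

We show that $G$ is nevertheless identified, and that masking inflates the minimax error for the distribution of the z-values by the factor
$$\exp\{(1+o(1))\sqrt{\log m\,\log\log m}\}.$$
Without masking, the Hellinger rate for light-tailed priors is $m^{-1/2}$ up to logarithmic factors (Ghosal and van der Vaart, 2001; Zhang, 2009). So the polynomial part of the rate is unchanged.

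Lei and Fithian (2018) examined the information lost to masking numerically, and Leung and Sun (2022) and Leung (2022) discuss it as a risk of overfitting. Chao and Fithian (2021) fit finite Gaussian mixtures to masked z-values, and find the optimal unmasking order when the distribution is known. Chakraborty et al. (2026) compute the power lost to two other mechanisms, sample splitting and null augmentation, when a signal direction must be learned. We are not aware of an earlier nonparametric identifiability theorem or convergence rate for masks such as (1.1).

Section 2 settles identifiability for a general class of masks. Section 3 gives a sharp stability inequality and the minimax rates, Section 4 draws two consequences for ZDIRECT, and Section 5 discusses limitations. The proofs are in the appendices.

**Notation.** We write $[m]=\{1,\dots,m\}$, $\phi$ and $\Phi$ for the standard normal density and distribution function, and $Q=1-\Phi$. All three extend to entire functions. Under (1.2), $z_i$ has density $f_G=\phi*G$ and distribution function $F_G$, and $u_i$ has density
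$$p_G(u)=\frac{f_G(z)}{\phi(z)}=\int e^{\mu z-\mu^2/2}\,dG(\mu),\qquad z=\Phi^{-1}(u).$$
For a fixed $B\ge4$, let $\mathcal G_B=\{G:\int e^{|\mu|}dG\le B\}$. Positive constants $c,C$ may change from line to line. They depend only on the mask, on $B$, and on parameters declared fixed.

## 2. Masks and identifiability

Partition $(0,1)$, apart from finitely many points, into finitely many open intervals called *pieces*. A *mask* is an involution $T$ that maps each piece affinely onto a piece, and is the identity on any piece that it maps to itself. We write $T_I(u)=a_Iu+b_I$ for the affine map that agrees with $T$ on the piece $I$.

Observing the pair $\{u_i,T(u_i)\}$ is equivalent to observing $v_i=\min\{u_i,T(u_i)\}$. Its density is
$$h_G(v)=\begin{cases}p_G(v)+|T'(v)|\,p_G(T(v)),&v<T(v),\\ p_G(v),&v=T(v).\end{cases}\tag{2.1}$$

A piece with $0$ or $1$ as an endpoint is an *end piece*, and the others are *interior*. A mask is *tail-folding* if it maps the end pieces to interior pieces. A tail-folding mask is *leaky* if some piece is fixed or has $|a_I|\neq1$. Here are the main examples.

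(a) The mask $T_Z$ in (1.1), with the four quarters of $(0,1)$ as pieces, is tail-folding and not leaky. The data it shows are available at every step of ZDIRECT.

(b) With fixed thresholds $0<s_l<1/4$ and $3/4<s_r<1$, ZDIRECT applies $T_Z$ on $(0,s_l)\cup(1/2-s_l,3/2-s_r)\cup(s_r,1)$ and the identity elsewhere. This mask is leaky.

(c) The masks of Chao and Fithian (2021) for two-sided point nulls, together with the sign variable that they reveal, are tail-folding. Their symmetric case is the shift $T_S(u)=u+1/2 \pmod 1$, and the other cases are leaky.

(d) The *mirror* $T(u)=1-u$ is the sign flip $z\mapsto-z$. It is the mask of Lei and Fithian (2018) for one-sided p-values, and goes back to Barber and Candès (2015). It is not tail-folding.

**Theorem 2.1** (Identifiability). *For a mask $T$, the map $G\mapsto h_G$ is injective on the set of all priors if and only if $T$ is not the mirror.*

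The proof is in Appendix B. For tail-folding masks there is a short argument. If $h_G=h_{\tilde G}$, then $p_G-p_{\tilde G}$ is bounded on the interior pieces, and hence on the end pieces by (2.1). So $f_G-f_{\tilde G}$ and its Fourier transform are both $O(e^{-x^2/2})$. By Hardy (1933), such a function is a multiple of $\phi$, and this one integrates to zero. The argument gives no rate, which is our next subject.

## 3. The price of masking

Let $d_{KS}\le d_{TV}\le d_H$ be the Kolmogorov, total variation and Hellinger distances, with $d_H^2=\int(\sqrt p-\sqrt{\tilde p})^2$. For each of them, $d(G,\tilde G)$ is the distance between the two laws of $z_i$, and $d^T(G,\tilde G)$ is the distance between the two laws of $v_i$. In the spirit of Donoho and Liu (1991), define
$$\omega_d(\varepsilon)=\sup\{d(G,\tilde G):d^T(G,\tilde G)\le\varepsilon\}.$$
For $d_{KS}$ and $d_{TV}$ the supremum is over all pairs of priors. For $d_H$ it is over $G\in\mathcal G_B$ and arbitrary $\tilde G$.

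**Theorem 3.1** (Sharp stability). *Let $T$ be tail-folding, let $d$ be any of the three distances, and put $L=\log(1/\varepsilon)$. The following hold as $\varepsilon\to0$.*

*(i) For every such $T$,*
$$\varepsilon\, e^{c\sqrt L}\le\omega_d(\varepsilon)\le\varepsilon\exp\{(1+o(1))\sqrt{2L\log L}\}.$$

*(ii) If $T=T_Z$ or $T=T_S$, then $\omega_d(\varepsilon)=\varepsilon\exp\{(1+o(1))\sqrt{2L\log L}\}$.*

*(iii) If $T$ is leaky, then $\omega_d(\varepsilon)\le\varepsilon\, e^{C\sqrt L}$.*

*Each lower bound is attained by two priors in $\mathcal G_4$, unimodal about zero, with $d_H^T\le\varepsilon$ and with $d_{KS}$ as large as stated.*

The last sentence shows that the unimodality assumption in ZDIRECT's working model does not reduce the price.

The proof (Appendices C and D) has the following outline. If two priors nearly agree after masking, then in each tail $F_G-F_{\tilde G}$ is nearly an analytic function of $\Phi(z)$. Near infinity in the complex plane, $\Phi$ has a symmetry $\sigma(z)\approx z+2\pi i/z$, so the difference is nearly invariant under $\sigma$. It is also nearly bandlimited to frequency $\Omega=\sqrt{2L}$. These two properties force it to be close to a polynomial of degree $N$ in $\Phi$, at the cost of a factor of about $e^{\Omega^2/(2N)}$. On such polynomials the mask can be inverted at a cost of about $N^N$, or $C^N$ if it is leaky. Optimizing over $N$ gives the upper bounds. The lower bound in (ii) comes from approximating the erased direction $\phi(z)\cos(2\pi\Phi(z))$ by a difference of Gaussian mixtures.

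### 3.1. Estimation from masked data

An *unmasking rule* produces sets $[m]=\mathcal M_0\supseteq\mathcal M_1\supseteq\cdots$, where $\mathcal M_{t+1}$ is determined by $(v_i)_{i\in[m]}$ and the values $(u_i)_{i\notin\mathcal M_t}$ revealed so far. For $T_Z$, this is the information restriction (C1) of Leung (2022). Let $\hat G_t$ maximize
$$\ell_t(G)=\sum_{i\in\mathcal M_t}\log h_G(v_i)+\sum_{i\notin\mathcal M_t}\log p_G(u_i)\tag{3.1}$$
over all priors. In particular, $\hat G_0$ uses only the masked data.

We also use a minimum distance estimator $\check G$. It minimizes, to within $1/m$, the Kolmogorov distance between the law with density $h_{\check G}$ and the empirical law of $v_1,\dots,v_m$.

**Theorem 3.2.** *Let $T$ be tail-folding and $\varepsilon_m=(\log m)^2/\sqrt m$. For all $m\ge m_0(T,B)$, each of the following holds with probability at least $1-1/m$.*

*(i) Under (1.2) with $G\in\mathcal G_B$, and for any given unmasking rule, $\sup_t d_H(G,\hat G_t)\le\omega_{d_H}(\varepsilon_m)$.*

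*(ii) Under (1.2) with any $G$, $d_{KS}(G,\check G)\le\omega_{d_{KS}}(\varepsilon_m)$. The same holds for arbitrary fixed means, with $G=m^{-1}\sum_i\delta_{\mu_i}$.*

Let $R_m$ be the minimax expected error for estimating the law of $z_i$ from $v_1,\dots,v_m$ under (1.2). The error is measured either in $d_{KS}$ over all priors, or in $d_H$ over $\mathcal G_B$.

**Corollary 3.3** (Minimax rates). *In both cases,*
$$R_m=\begin{cases}m^{-1/2}\exp\{(1+o(1))\sqrt{\log m\,\log\log m}\}&\text{if }T=T_Z\text{ or }T=T_S,\\ m^{-1/2}\exp\{\Theta(\sqrt{\log m})\}&\text{if }T\text{ is leaky.}\end{cases}$$

Both results are proved in Appendix E.

They also give information about the prior itself. The characteristic functions of $G$ and $\hat G_t$ differ at $\xi$ by at most $2e^{\xi^2/2}d_H(G,\hat G_t)$. For $G\in\mathcal G_B$ and fixed $\delta\in(0,1)$, the difference therefore tends to zero in probability, uniformly on $|\xi|\le(1-\delta)\sqrt{\log m}$. This is the same window that the unmasked rate gives. In particular $\hat G_t$ is weakly consistent, and the plug-in local false sign rate at each fixed $z$ is consistent if $G$ has no atom at zero.

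## 4. Consequences for ZDIRECT

In this section $T=T_Z$. The proofs are in Appendix F.

### 4.1. Choosing the thresholds before unmasking

For $s=(s_l,s_r)\in[0,1/4]\times[3/4,1]$, ZDIRECT's rejection and acceptance sets are
$$\mathcal R(s)=\{i:u_i\in(0,s_l)\cup(s_r,1)\},\qquad\mathcal A(s)=\{i:u_i\in(1/2-s_l,\,3/2-s_r)\}.$$
At level $q\in(0,1)$, it may stop when $1+|\mathcal A(s)|\le q|\mathcal R(s)|$. Its guarantee would not cover an analyst who chose $s$ after seeing all the data. For large $m$, the masked data suffice to do almost as well.

For $m\ge3$, put
$$\gamma_m=\sqrt m\,\exp\{2\sqrt{\log m\,\log\log m}\}=m^{1/2+o(1)}.$$
Let $\hat R(s)$ and $\hat A(s)$ be the expected sizes of the two sets under $\check G$. Choose $\hat s$ to maximize $\hat R(s)$ subject to $1+\hat A(s)+2\gamma_m\le q\hat R(s)$. If this problem is feasible and $1+|\mathcal A(\hat s)|\le q|\mathcal R(\hat s)|$, declare $\operatorname{sgn}(z_i)$ for each $i\in\mathcal R(\hat s)$. Otherwise declare nothing.

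**Corollary 4.1.** *For all fixed means, this procedure has $\mathrm{dFDR}\le q$. If $m$ exceeds an absolute constant, then with probability at least $1-2/m$ its number of discoveries is at least*
$$\max\{|\mathcal R(s)|:1+|\mathcal A(s)|+4\gamma_m\le q|\mathcal R(s)|\}-2\gamma_m,$$
*where an empty maximum is zero.*

### 4.2. The Jacobian in the masked likelihood

Let $\tilde z_i=\Phi^{-1}(T_Z(u_i))$. A masked observation contributes
$$\log\left[\frac{f_G(z_i)}{\phi(z_i)}+\frac{f_G(\tilde z_i)}{\phi(\tilde z_i)}\right]$$
to (3.1). Leung (2022, Appendix A) and Leung and Tran (2024, Section 3.1) use $\log[f_G(z_i)+f_G(\tilde z_i)]$, which omits the Jacobian $|d\tilde z/dz|=\phi(z)/\phi(\tilde z)$. The omission has no bearing on dFDR control, since any fit to the masked data is allowed. It does matter for estimation.

**Proposition 4.2.** *Suppose that (1.2) holds with $G$ symmetric about zero. Then the unique maximizer of $\tilde G\mapsto\mathbb E\log[f_{\tilde G}(z_1)+f_{\tilde G}(\tilde z_1)]$ over all priors is $\delta_0$.*

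Thus, under the full mask and without a penalty, the population version of that criterion reports no effects for any symmetric prior, however strong the effects are. Restoring the Jacobian only reweights the component likelihoods, so the log-likelihood remains concave in the mixing weights.

## 5. Discussion

For Gaussian location mixtures, folding the tails onto the center preserves all information about the prior at the population level, and loses only a factor $m^{o(1)}$ in the minimax errors above. The worst case among tail-folding masks occurs for $T_Z$ and $T_S$, which erase a trigonometric direction exactly. Unmasking a fixed interval, or stretching a piece, removes the factor $\sqrt{\log\log m}$ from the exponent.

The rates are asymptotic, and we have not quantified the $o(1)$ terms. In particular, the margin $\gamma_m$ is too large for practical use, and we make no claim about finite-sample power. The proofs rely on Gaussian noise with known variance. The least favorable priors have exponential tails, so the price may be smaller for priors of bounded support. The constant in the exponent for leaky masks also remains open.

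## Appendix A. Tools from complex analysis

We use two cases of the two-constants theorem (Ransford, 1995, Section 4.3). Let $M\ge1$, $K\ge0$ and $\delta\in(0,1)$.

**(H1)** Let $g$ be analytic and bounded by $M$ in the upper or lower half of a unit disc. Suppose that its boundary values on the diameter, except possibly at the center, are at most $e^{-K}$ in modulus. Then $|g|\le Me^{-(1-\delta)K}$ within a distance $\theta=\theta(\delta)<1$ of the center.

**(H2)** Fix a real segment $S$ and $X>0$. There is a radius $R=R(S,X,\delta)$ with the following property. If $g$ is entire, $|g|\le M$ on $|z|\le R$, and $|g|\le e^{-K}$ on $S$, then $|g|\le Me^{-(1-\delta)K}$ on $[-X,X]$.

For (H1), the harmonic measure of the diameter tends to one at the center. For (H2), the harmonic measure of the outer circle is $O(1/\log R)$ on $[-X,X]$, by comparison with the Green function of $\mathbb C\setminus S$.

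We also use the following consequence of Bernstein's growth bound for polynomials and Cauchy's estimates.

**(P)** On polynomials of degree at most $N$, where $N\geq1$, these norms are equivalent up to factors $C^N$: the supremum on a fixed nondegenerate interval, the supremum on a fixed disc, and the sum of the absolute Taylor coefficients at a fixed point.

The next lemma constructs the symmetry $\sigma$ and an inverse of $-\log Q$.

**Lemma A.1.** *There are constants $R_0$ and $Y_0\ge R_0^2$, an analytic function $\sigma$ on $\{|z|>R_0\}$, and an analytic function $Z$ on $\{\operatorname{Im}\zeta>Y_0\}$, with the following properties.*

*(a) $Q(\sigma(z))=Q(z)$ and $|\sigma(z)-z|\le7/|z|$.*

*(b) $Z$ takes values in the first quadrant, and*
$$Q(Z(\zeta))=e^{-\zeta},\qquad|Z(\zeta)|^2\ge\operatorname{Im}\zeta,\qquad Z(\zeta+2\pi i)=\sigma(Z(\zeta)).$$

*(c) For fixed $\delta>0$ and $Y>Y_0$, and for $Y_0<\operatorname{Im}\zeta\le Y$,*
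$$(\operatorname{Im}Z(\zeta))^2\le2(1+\delta)\log(1+|e^{-\zeta}|)+C.$$

*(d) For each integer $k>Y_0/(2\pi)$, $Z(2\pi ik-\log Q(x))-x\to0$ as $x\to+\infty$.*

*Proof.* (a) With $w=z^{-2}$,
$$\int_z^{z+\tau/z}e^{-t^2/2}\,dt=\frac{e^{-z^2/2}}{z}\int_0^\tau e^{-y-wy^2/2}\,dy.$$
At $w=0$ the last integral equals $1-e^{-\tau}$, which has a simple zero at $\tau=2\pi i$. The implicit function theorem gives an analytic zero $\tau(w)$ with $\tau(0)=2\pi i$. Set $\sigma(z)=z+\tau(z^{-2})/z$.

(b) Uniformly for $0\le\arg z\le\pi/2$, we have $Q(z)=z^{-1}\phi(z)(1+O(|z|^{-2}))$ (Olver et al., 2010, §7.12). So for $\operatorname{Im}s\ge0$ and $|s|$ large,
$$Q(\sqrt{2s})=e^{-s-\psi(s)},\qquad\psi(s)=\tfrac12\log(4\pi s)+O(1/|s|),$$
where $\psi$ is analytic in the interior and real on the positive axis. Take $Y_0$ large. On the half-plane $\operatorname{Im}s\ge Y_0-2$ we then have $|\operatorname{Im}\psi|\le2$, and Cauchy's estimate gives $|\psi'(s)|\le C/|s|\le1/2$.

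For $\operatorname{Im}\zeta>Y_0$, the map $s\mapsto\zeta-\psi(s)$ is thus a contraction of that half-plane. Its fixed point $s(\zeta)$ is analytic in $\zeta$. Put $Z=\sqrt{2s(\zeta)}$. Then $Q(Z)=e^{-\zeta}$ and $|Z|^2\ge2(\operatorname{Im}\zeta-2)\ge\operatorname{Im}\zeta$.

Let $s_1=\sigma(Z)^2/2=s+2\pi i+O(1/|s|)$. This point lies in the same half-plane, and $\sigma(Z)=\sqrt{2s_1}$ because $\sigma(Z)$ is close to $Z$. By (a), the number $s_1+\psi(s_1)-\zeta$ lies in $2\pi i\mathbb Z$. It also equals $2\pi i+O(1/|s|)$, so it is $2\pi i$. Uniqueness of the fixed point gives $s_1=s(\zeta+2\pi i)$.

(c) Let $t=\max(-\operatorname{Re}s,0)$. Then $(\operatorname{Im}Z)^2=|s|-\operatorname{Re}s\le2t+Y+2$. If $t>0$, then
$$t\le-\operatorname{Re}\zeta+\tfrac12\log(t+Y+2)+C\le-\operatorname{Re}\zeta+\frac{\delta t}{1+\delta}+C.$$
Hence $t\le(1+\delta)\log(1+|e^{-\zeta}|)+C$.

(d) Let $s_0=x^2/2$. The fixed point satisfies $s+\psi(s)=s_0+\psi(s_0)+2\pi ik$, so $s/s_0\to1$. Then $\psi(s)-\psi(s_0)\to0$ and $s-s_0\to2\pi ik$. Finally, $Z-x=2(s-s_0)/(Z+x)\to0$. ∎

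## Appendix B. Proof of Theorem 2.1

For a function $W$ on $(0,1)$ and a piece $I$, write
$$\mathcal L_IW=W+\operatorname{sgn}(a_I)\,W\circ T_I.$$
Given two priors, put $F_0=F_G-F_{\tilde G}$ and $W_0=F_0\circ\Phi^{-1}$. Let $J$ be a subinterval of $I$. If $I$ is not fixed, the increment of $\mathcal L_IW_0$ over $J$ is the difference between the two probabilities of $\{u_i\in J\cup T(J)\}$. If $I$ is fixed, it is twice that difference. In both cases the event says that $v_i$ lies in an interval. Writing $\operatorname{osc}_I g=\sup_{u,u'\in I}|g(u)-g(u')|$, we obtain
$$\operatorname{osc}_I\mathcal L_IW_0\le4\,d^T_{KS}(G,\tilde G).\tag{B.1}$$

The mirror does not distinguish $\delta_1$ from $\delta_{-1}$. Now let $T$ be any other mask, and suppose that $h_G=h_{\tilde G}$. By (B.1), each $\mathcal L_IW_0$ is constant on $I$. Since $W_0$ is real-analytic, $\mathcal L_IW_0$ is constant on the whole interval $(0,1)\cap T_I^{-1}((0,1))$. If some piece is fixed, then $W_0$ is constant, so $F_0=0$.

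Otherwise some $T_I$ is neither the identity nor the mirror. The intervals $(0,1)$ and $T_I((0,1))$ then overlap and are distinct, so an endpoint of one is interior to the other. After replacing $I$ by $T(I)$ and reflecting $z\mapsto-z$ as necessary, we may assume that $T_I(1)\in(0,1)$.

It follows that $F_0(x)=A(Q(x))$ for large $x$, with $A$ analytic near zero. This identity extends to a half-strip $\{\operatorname{Re}z>x_1,\ |\operatorname{Im}z|<1\}$. By Lemma A.1(a), $F_0\circ\sigma=F_0$ for large real arguments, and hence on all of $\{|z|>R_0\}$. By Lemma A.1(b), $F_0\circ Z$ has period $2\pi i$. Thus $F_0(Z(\zeta))=V(e^{-\zeta})$ with $V$ analytic on $\mathbb C\setminus\{0\}$.

Integrating $\phi$ along a vertical segment gives
$$|\Phi(x+iy)-\Phi(x)|\le|y|\,e^{y^2/2}/\sqrt{2\pi}.\tag{B.2}$$
Therefore $|F_0(x+iy)|\le Ce^{3y^2/5}$. Lemma A.1(c) with $\delta=1/4$ now yields $|V(w)|\le C(1+|w|)^{3/2}$. So the singularity of $V$ at zero is removable, and $V$ is affine by Liouville's theorem. Hence $F_0$ is an affine function of $Q$. Since $F_0(\pm\infty)=0$, we again get $F_0=0$. Taking Fourier transforms gives $G=\tilde G$. ∎

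## Appendix C. Proof of the upper bounds in Theorem 3.1

The following proposition is the main step.

**Proposition C.1.** *Fix $r,x_0,X>0$ and $\delta\in(0,1/4)$. Let $\Omega\ge1$ and $K\ge0$, and let $F$ be entire with $|F(z)|\le e^{\Omega|\operatorname{Im}z|}$. Suppose that $A_+$ and $A_-$ are analytic and bounded by $3e^\Omega$ on $\{|w|<r\}$, and that*
$$|F(\pm x)-A_\pm(Q(x))|\le e^{-K}\qquad\text{for all }x\ge x_0.$$
*Then for every integer $N\ge1$ there is a polynomial $P$ of degree at most $N$ with*
$$\sup_{|x|\le X}|F(x)-P(\Phi(x))|\le\beta_N:=\exp\left\{-(1-3\delta)K+(1+\delta)\frac{\Omega^2}{2N}+C(\Omega+N)\right\},$$
*where $C$ depends only on $r,x_0,X,\delta$.*

*Proof.* All radii and cutoffs chosen below depend only on $r,x_0,X,\delta$.

*Step 1: near-invariance on the real tails.* For large $x$, we have $|Q|<r$ on the disc $|z-x|\le1$. There the functions $F(\pm z)-A_\pm(Q(z))$ are bounded by $4e^\Omega$, and they are bounded by $e^{-K}$ on the real diameter. Apply (H1) to both halves of the disc, and recall that $Q(-z)=1-Q(z)$. We find $x_1$ such that, for real $x$,
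$$|x|\ge x_1,\quad|z-x|\le\theta,\quad Q(z)=Q(x)\quad\Longrightarrow\quad|F(z)-F(x)|\le5e^{\Omega-(1-\delta)K}.\tag{C.1}$$

*Step 2: near-invariance in the upper half-plane.* Let $J=F\circ\sigma-F$ and $R_1>\max(R_0,x_1,7/\theta)$. On $\{|z|\ge R_1,\ \operatorname{Im}z\ge0\}$, the function $J(z)e^{i\Omega z}/(5e^\Omega)$ is bounded by one. By (C.1) and Lemma A.1(a), it is bounded by $e^{-(1-\delta)K}$ on both real half-lines. Applying (H1) in the variable $-R_1/z$ gives
$$|J(z)|\le5\exp\{\Omega+\Omega\operatorname{Im}z-(1-2\delta)K\}\qquad\text{for }|z|\ge R_1/\theta,\ \operatorname{Im}z\ge0.\tag{C.2}$$

*Step 3: construction of the polynomial.* Choose an integer $k$ with $(2k-1)\pi>\max\{Y_0,(R_1/\theta)^2\}$. With the principal logarithm, define
$$V(w)=F(Z(2\pi ik-\log w)),\qquad w\in\mathbb C\setminus(-\infty,0].$$
By Lemma A.1(c),
$$\operatorname{Im}Z(2\pi ik-\log w)\le\sqrt{2(1+\delta)\log(1+|w|)}+C.$$
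So $V$ is bounded near zero and is $O(|w|)$ at infinity.

By Lemma A.1(b), the jump of $V$ across the cut at $w=-t$ is, up to sign,
$$j(t)=J\big(Z((2k-1)\pi i-\log t)\big),$$
and (C.2) applies at this point. For $\lambda\geq0$ we have $\Omega\sqrt{2(1+\delta)\lambda}\le(1+\delta)\Omega^2/(2N)+N\lambda$. Taking $\lambda=\log(1+t)$ gives
$$|j(t)|\le\beta\,(1+t)^N,\qquad\beta:=\exp\left\{-(1-2\delta)K+(1+\delta)\frac{\Omega^2}{2N}+C\Omega\right\}.$$

Let $P_1$ be the Taylor polynomial of $V$ of degree $N$ at $w=1$. For $0<w<1$, Cauchy's formula gives
$$V(w)-P_1(w)=\frac1{2\pi i}\oint\frac{(w-1)^{N+1}\,V(\tau)}{(\tau-1)^{N+1}(\tau-w)}\,d\tau.$$
Deform the contour onto the two sides of the cut. The circles at zero and at infinity contribute nothing, so
$$|V(w)-P_1(w)|\le\int_0^\infty\frac{|j(t)|\,dt}{(1+t)^{N+1}(t+w)}\le\frac\beta w.\tag{C.3}$$

*Step 4: return to the real line.* By Lemma A.1(b), Lemma A.1(d) and (C.1), there is a segment $S=[x_2,x_2+1]$ on which $|V(Q(x))-F(x)|\le5e^{\Omega-(1-\delta)K}$. Combine this with (C.3). After enlarging the constant in $\beta$, we have $|F-P_1\circ Q|\le\beta$ on $S$.

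If $\beta\ge1$, the conclusion holds with $P=0$. Otherwise $|P_1|\le2$ on the fixed interval $Q(S)$. By (P), the entire function $F-P_1\circ Q$ is then bounded by $e^{C(\Omega+N)}$ on the disc in (H2). It follows that $|F-P_1\circ Q|\le\beta^{1-\delta}e^{C(\Omega+N)}$ on $[-X,X]$. Take $P(u)=P_1(1-u)$. ∎

Next we invert the mask on polynomials. Let $I^\circ$ be the closed middle half of a piece $I$.

**Lemma C.2.** *Let $T$ be tail-folding, and let $P$ have degree at most $N$, where $N\ge1$. Suppose that $\operatorname{osc}_{I^\circ}\mathcal L_IP\le1$ for every piece $I$. Then $\operatorname{osc}_{[0,1]}P\le(CN)^N$. If $T$ is leaky, then $\operatorname{osc}_{[0,1]}P\le C^N$.*

*Proof.* Let $\|\cdot\|$ be the sum of the absolute coefficients, and let $\partial$ denote differentiation. It suffices to bound $\|P'\|$. By (P), the polynomials
$$P_I=(\mathcal L_IP)'=P'+|a_I|\,P'\circ T_I$$
satisfy $\|P_I\|\le C^N$.

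If $I$ is fixed, then $P_I=2P'$. If $|a_I|\ne1$, expand $P'$ about the fixed point of $T_I$. Passing from $P'$ to $P_I$ multiplies the $j$th coefficient by $1+|a_I|a_I^j$, whose modulus is at least $|1-|a_I||$. By (P), this proves the leaky case.

For the remaining cases, let $g$ be a fixed function analytic at zero. Its $j$th Taylor coefficient is at most $C^{j+1}$ in modulus. On polynomials of degree at most $N$, we have $\|\partial^j\|\le N^j$ and $\partial^{N+1}=0$. So $g(\partial)$ has norm at most $(CN)^N$.

If some $a_I=1$, then $P_I=(1+e^{b_I\partial})P'$, and we apply $g(y)=1/(1+e^{b_Iy})$.

Otherwise every slope is $-1$. The left and right end pieces $I_0,I_1$ carry maps $b_0-u$ and $b_1-u$, and $b_0<1<b_1$ because $T$ is tail-folding. With $b=b_1-b_0$,
$$P_{I_1}(u+b)-P_{I_0}(u)=P'(u+b)-P'(u)=(e^{b\partial}-1)P'(u).$$
Applying $g(y)=y/(e^{by}-1)$ gives $\|P''\|\le(CN)^N$. The identity $2P'(b_0/2)=P_{I_0}(b_0/2)$ controls the remaining constant. ∎

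**Kolmogorov distance.** Suppose that $d_{KS}^T(G,\tilde G)\le\varepsilon$, which follows from any of the three constraints $d^T\le\varepsilon$. Put $\Omega=\sqrt{2L}$, which we may assume is at least $2$. Let $\nu(\xi)=\int e^{-i\xi\mu}\,d(G-\tilde G)(\mu)$, so that $|\nu|\le2$. With $F_0$ as in Appendix B, define
$$F_1(x)=F_0(x)-\frac1{2\pi}\int_{|\xi|>\Omega}\frac{\nu(\xi)\,e^{-\xi^2/2+i\xi x}}{i\xi}\,d\xi.$$
Then $\|F_1-F_0\|_\infty\le\varepsilon$ and $\|F_1'-F_0'\|_\infty\le\varepsilon$.

The Fourier transform of $F_1'$ is supported in $[-\Omega,\Omega]$, so $F_1$ is entire of exponential type at most $\Omega$. It is real and bounded on $\mathbb R$. With $\eta=\|F_1\|_\infty$, the standard bounds for such functions (Boas, 1954, Chapters 6 and 11) give
$$|F_1(z)|\le\eta\, e^{\Omega|\operatorname{Im}z|},\qquad\|F_1'\|_\infty\le\Omega\eta.$$

We now bound $\eta$, and may assume that $\eta>8\varepsilon$. Set $F=F_1/\eta$, $W=F\circ\Phi^{-1}$ and $e^{-K}=8\varepsilon/\eta$. By (B.1),
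$$\operatorname{osc}_I\mathcal L_IW\le e^{-K}\qquad\text{for every piece }I.\tag{C.4}$$
Let $I$ be the right end piece, and let $c_I\in[-2,2]$ be any value of $\mathcal L_IW$ on it. Define
$$A_+(w)=c_I-\operatorname{sgn}(a_I)\,F\big(\Phi^{-1}(T_I(1-w))\big).$$
Since $T_I(1)\in(0,1)$, the function $\Phi^{-1}(T_I(1-w))$ is analytic on a fixed disc $|w|<r$, with imaginary part at most one in modulus. So $|A_+|\le3e^\Omega$ there. Define $A_-$ in the same way from the left end piece, with $T_I(w)$ in place of $T_I(1-w)$. By (C.4), Proposition C.1 applies.

Choose $X$ so that $[\Phi(-X),\Phi(X)]$ contains every interior piece and every $I^\circ$. Since $T(I^\circ)=T(I)^\circ$, the polynomial from Proposition C.1 satisfies $\operatorname{osc}_{I^\circ}\mathcal L_IP\le5\beta_N$. By Lemma C.2, the oscillation of $W$ over the union of the interior pieces is at most $(CN)^N\beta_N$. By (C.4), the oscillation over an end piece exceeds that over its image by at most $e^{-K}$. Therefore $\operatorname{osc}_{\mathbb R}F\le(CN)^N\beta_N$.

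On the other hand, $\sup|F|=1$ and $\limsup_{x\to\infty}|F(x)|\le\varepsilon/\eta<1/8$. So the oscillation is at least $7/8$, and
$$(1-3\delta)K\le(1+\delta)\frac{\Omega^2}{2N}+N\log N+C(\Omega+N).$$
Take $N=\lceil\Omega/\sqrt{2\log\Omega}\rceil$. Since $\delta$ is arbitrary, we obtain $K\le\Gamma$, where
$$\Gamma=(1+o(1))\,\Omega\sqrt{2\log\Omega}=(1+o(1))\sqrt{2L\log L}.$$
If $T$ is leaky, the term $N\log N$ is absent, and $N=\lceil\Omega\rceil$ allows $\Gamma=C\sqrt L$. In either case,
$$\|F_0\|_\infty+\|F_0'\|_\infty\le\varepsilon_1:=C\Omega\,\varepsilon\, e^\Gamma.\tag{C.5}$$
This proves the bounds for $d_{KS}$.

**Total variation.** Write $p=p_G$ and $\tilde p=p_{\tilde G}$. On the interior pieces, $p,\tilde p\le C$, and $|p-\tilde p|\le C\varepsilon_1$ by (C.5). On an end piece $I$, put $h=p+|a_I|\,p\circ T$ and define $\tilde h$ likewise. Up to an affine change of variable, these are the masked densities on the corresponding interval. Since $T(I)$ is interior,
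$$0\le h-p\le C,\qquad0\le\tilde h-\tilde p\le C,\qquad|p-\tilde p|\le|h-\tilde h|+C\varepsilon_1.\tag{C.6}$$
If $d_{TV}^T\le\varepsilon$, integration gives $d_{TV}\le C\varepsilon_1$.

**Hellinger distance.** Suppose that $G\in\mathcal G_B$ and $d_H^T\le\varepsilon$. With $\alpha=\log(2B)$, we have $G([-\alpha,\alpha])\ge1/2$, so $p(\Phi(z))\ge ce^{-\alpha|z|}$. The interior pieces therefore contribute at most $C\varepsilon_1^2$ to $d_H^2$. On an end piece, (C.6) gives both
$$|\sqrt p-\sqrt{\tilde p}|\le\Big(1+\frac C{\sqrt p}\Big)\Big(|\sqrt h-\sqrt{\tilde h}|+\varepsilon_1\Big)\qquad\text{and}\qquad|\sqrt p-\sqrt{\tilde p}|\le|\sqrt h-\sqrt{\tilde h}|+C.$$
Use the first bound where $|\Phi^{-1}(u)|\le2\sqrt L$. Use the second on the remaining set, whose Lebesgue measure is at most $e^{-2L}=\varepsilon^2$. This gives $d_H\le Ce^{\alpha\sqrt L}\varepsilon_1$, which suffices for both (i) and (iii). ∎

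## Appendix D. Proof of the lower bounds in Theorem 3.1

Fix $\delta\in(0,1/10)$. In this appendix $\hat g(\xi)=\int g(x)e^{-i\xi x}\,dx$.

**Lemma D.1.** *Let $\Delta=\Delta_\Omega$ be real, continuous and integrable, with $\int\Delta=0$ and $\hat\Delta$ entire. Suppose that on the strip $|\operatorname{Im}\xi|\le2$ we have $|\hat\Delta|\le C$, and*
$$|\hat\Delta(\xi)|\le Ce^{-\kappa|\operatorname{Re}\xi|}\qquad\text{when }|\operatorname{Re}\xi|\ge(1-\delta)\Omega,$$
*where $c\le\kappa\le\sqrt\Omega$. For large $\Omega$, there is a smooth real function $g$ with $\int g=0$ and*
$$|g(x)|+|g'(x)|\le e^{(1+2\delta)\Omega^2/2-2|x|},\qquad|(\phi*g-\Delta)(x)|\le e^{-(1-2\delta)\kappa\Omega-2|x|}.$$

*Proof.* Let $\chi$ be the convolution of $\mathbf 1_{[-\Omega,\Omega]}$ with the $N(0,\delta)$ density. It is entire. On the strip, with $t=|\operatorname{Re}\xi|$,
$$|\chi(\xi)|\le Ce^{-(t-\Omega)_+^2/(2\delta)},\qquad|1-\chi(\xi)|\le Ce^{-(\Omega-t)_+^2/(2\delta)}.$$
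Define $g$ by $\hat g=\hat\Delta\,\chi\,e^{\xi^2/2}$. Then $g$ is real, and $\int g=\hat g(0)=0$.

The concave quadratic $t^2/2-(t-\Omega)^2/(2\delta)$ has maximum $\Omega^2/(2(1-\delta))$. So on every horizontal line in the strip,
$$\int(1+|\xi|)\,|\hat g|\le C\Omega^2e^{\Omega^2/(2(1-\delta))},\qquad\int|\hat\Delta\,(\chi-1)|\le C\Omega e^{-\delta\Omega^2/2}+Ce^{-(1-\delta)\kappa\Omega}.$$
The function $\hat\Delta\,(\chi-1)$ is the transform of $\phi*g-\Delta$. Shifting the inversion integrals to the line $\operatorname{Im}\xi=2\operatorname{sgn}(x)$ produces the factor $e^{-2|x|}$. The stated bounds follow for large $\Omega$. ∎

We apply the lemma to $\Delta=\phi\cdot(D\circ\Phi)$, where $D$ is entire and real on $\mathbb R$, with $\int_0^1D=0$. Shifting the integral that defines $\hat\Delta$ gives, for every $y\ge0$ and $|\operatorname{Im}\xi|\le2$,
$$|\hat\Delta(\xi)|\le Ce^{y^2/2-y|\operatorname{Re}\xi|}\,\sup_x|D(\Phi(x\pm iy))|.\tag{D.1}$$

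Suppose that Lemma D.1 applies. Suppose also that a function $D_0$ on $(0,1)$ satisfies
$$D_0+|a_I|\,D_0\circ T=0\ \text{ on every piece }I,\qquad\sup_{(0,1)}|D-D_0|\le\rho,$$
for some $\rho\in[e^{-(1-2\delta)\kappa\Omega},1]$. For $0<\eta\le e^{-(1+2\delta)\Omega^2/2}$, let $G_0$ and $G_1$ have densities
$$e^{-2|\mu|}\qquad\text{and}\qquad e^{-2|\mu|}+\eta g(\mu).$$
By the bounds on $g$ and $g'$, both are priors in $\mathcal G_4$ that are unimodal about zero.

Since $f_{G_0}(z)\ge ce^{-2|z|}$, and in particular $p_{G_0}\geq c$, we have
$$|p_{G_1}-p_{G_0}-\eta D_0|\le C\eta\rho\,p_{G_0}.$$
The term $D_0$ cancels in (2.1), so $|h_{G_1}/h_{G_0}-1|\le C\eta\rho$. Thus, for every interval $J\subset(0,1)$,
$$d_H^T(G_0,G_1)\le C\eta\rho,\qquad d_{KS}(G_0,G_1)\ge\frac\eta2\left(\Big|\int_JD_0\Big|-C\rho\right).\tag{D.2}$$
Take $\Omega=(1-2\delta)\sqrt{2L}$ and $\eta=\varepsilon/(C\rho)$, so that $d_H^T\le\varepsilon$. This $\eta$ is admissible for small $\varepsilon$, because $\eta=e^{-L+o(L)}$ and $(1+2\delta)(1-2\delta)^2<1$. It remains to choose $D$ and $D_0$.

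*The masks $T_Z$ and $T_S$.* Take $D(u)=D_0(u)=\cos2\pi u$, which changes sign under either mask. Taking $y=0$ in (D.1) bounds $\hat\Delta$ on the strip. For $y=(1-\delta)\sqrt{2\log\Omega}$, (B.2) gives
$$\sup_x|D(\Phi(x\pm iy))|\le\exp\{Cy\,\Omega^{(1-\delta)^2}\}=e^{o(\Omega)}.$$
So Lemma D.1 applies with $\kappa=(1-2\delta)\sqrt{2\log\Omega}$. Take $\rho=e^{-(1-2\delta)\kappa\Omega}$ and $J=[1/4,3/4]$, for which $|\int_JD_0|=1/\pi$. Then (D.2) gives
$$d_{KS}(G_0,G_1)\ge c\,\varepsilon/\rho=\varepsilon\exp\{((1-2\delta)^3+o(1))\sqrt{2L\log L}\}.$$
Since $\delta$ is arbitrary, this is the lower bound in (ii).

*General tail-folding masks.* Let $I$ be an end piece with midpoint $u_0$, and put $b(u)=e^{-\Omega(u-u_0)^2}$. Define
$$D_0=b\,\mathbf 1_I-|a_I|^{-1}(b\circ T_I^{-1})\,\mathbf 1_{T(I)}.$$
This function has the required cancellation, and $\int_0^1D_0=0$. Let $D$ be $b-|a_I|^{-1}b\circ T_I^{-1}$ minus its mean over $(0,1)$. Since $b\le e^{-c\Omega}$ outside $I$, we have $|D-D_0|\le Ce^{-c\Omega}$ on $(0,1)$.

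For $0\le y\le1$, (B.2) gives $|D(\Phi(x\pm iy))|\le Ce^{C\Omega y^2}$. Use (D.1) with $y=0$ and with a small fixed $y>0$. Then Lemma D.1 applies with $\kappa=y/2$, and we may take $\rho=e^{-c\Omega}$. Since $\int_ID_0\ge c/\sqrt\Omega$, (D.2) gives $d_{KS}(G_0,G_1)\ge\varepsilon e^{c\sqrt L}$.

In both cases, the ordering $d_{KS}\le d_{TV}\le d_H$ gives the lower bound for all three distances. ∎

## Appendix E. Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2(i).* We use the usual bracketing argument for maximum likelihood (Wong and Shen, 1995), together with a martingale inequality to cover all steps $t$.

Put $\tilde z_i=\Phi^{-1}(T(u_i))$. Moving prior mass from outside the convex hull of $\{z_i,\tilde z_i:i\in[m]\}$ to the nearest endpoint strictly increases every term of (3.1). So maximizers exist, by compactness, and are supported in that hull.

Let $M=4\log m$. The exponential moment gives $\mathbb P(|z_i|>M)\le Cm^{-4}$. For large $m$, the event $|\tilde z_i|>M$ requires $u_i$ to lie in a subset of the interior pieces of measure at most $CQ(M)$, and $p_G\le C$ there. Hence, with probability at least $1-Cm^{-3}$, every $\hat G_t$ is supported in $[-M,M]$.

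Fourier inversion gives $\|f_{\tilde G}^{(j)}\|_\infty\le\sqrt{j!}$ for every prior $\tilde G$. Cover $[-2M,2M]$ by $O(M)$ unit intervals. On each, $f_{\tilde G}$ is within $m^{-3}$ of a Taylor polynomial of degree $O(\log m)$ with coefficients in $[-1,1]$. Round the coefficients to multiples of $m^{-4}$ and add $2m^{-3}$. Outside $[-2M,2M]$, use the envelope $\phi(|z|-M)$. This yields at most $\exp(C\log^3m)$ functions $\bar f$ such that every $\tilde G$ supported in $[-M,M]$ satisfies
$$f_{\tilde G}\le\bar f,\qquad\int(\bar f-f_{\tilde G})\le m^{-2}$$
for one of them. Define $\bar p$ and $\bar h$ from $\bar f$ as $p_G$ and $h_G$ are defined from $f_G$.

If $\bar f$ is associated with some $\tilde G$ having $d_H^T(G,\tilde G)>\varepsilon_m$, then
$$\int\sqrt{\bar h\,h_G}\le\int\sqrt{h_{\tilde G}h_G}+\Big(\int(\bar h-h_{\tilde G})\Big)^{1/2}\le1-\frac{\varepsilon_m^2}2+\frac1m.$$
Consider
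$$\Lambda_t=\prod_{i\in\mathcal M_t}\frac{\bar h(v_i)}{h_G(v_i)}\prod_{i\notin\mathcal M_t}\frac{\bar p(u_i)}{p_G(u_i)}.$$
Given the information at step $t$, the $u_i$ with $i\in\mathcal M_t$ are independent, each with its conditional law given $v_i$. Also $\mathbb E[\bar p(u_i)/p_G(u_i)\mid v_i]=\bar h(v_i)/h_G(v_i)$. So $\Lambda_t$ is a nonnegative martingale. Ville's inequality, applied conditionally on $v_1,\dots,v_m$, gives
$$\mathbb P\Big(\sup_t\Lambda_t\ge1\Big)\le\mathbb E[1\wedge\Lambda_0]\le\mathbb E\sqrt{\Lambda_0}\le e^{1-(\log m)^4/2}.$$

Since $\ell_t(\hat G_t)\ge\ell_t(G)$, the function $\bar f$ associated with $\hat G_t$ has $\Lambda_t\ge1$. A union bound over the functions $\bar f$ therefore shows that $\sup_td_H^T(G,\hat G_t)\le\varepsilon_m$ with probability at least $1-1/m$. The definition of $\omega_{d_H}$ completes the proof. ∎

*Proof of Theorem 3.2(ii).* Consider $m$ independent variables whose average distribution function is continuous. Apply Hoeffding's inequality at the quantiles of levels $j/m$ of that average. With probability at least $1-2m^{-3}$, the empirical distribution function is uniformly within
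$$\sqrt{2(\log m)/m}+1/m\tag{E.1}$$
of the average. In both settings of (ii), the average law of the $v_i$ has density $h_G$. By the definition of $\check G$ and the triangle inequality, $d_{KS}^T(G,\check G)\le\varepsilon_m$ on this event, for large $m$. ∎

*Proof of Corollary 3.3.* If $\varepsilon=m^{-1/2+o(1)}$, then $2L\log L=(1+o(1))\log m\,\log\log m$. The upper bounds follow from Theorems 3.1 and 3.2, since the distances are bounded.

For the lower bounds, take the priors $G_0,G_1$ of Appendix D with $\varepsilon=1/(2\sqrt m)$. The two laws of $(v_1,\dots,v_m)$ are within $1/2$ in Hellinger distance, and hence in total variation. By Le Cam's two-point inequality, every estimator has expected error at least $d(G_0,G_1)/4$ under one of the two priors. ∎

## Appendix F. Proofs for Section 4

*Proof of Corollary 4.1.* Error control is a one-step case of the argument of Leung (2022, Theorem 3.1), which we spell out. Condition on the masked data. This fixes $\hat s$, the signs of the $z_i$, and the set
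$$\mathcal N=\{i\in\mathcal R(\hat s)\cup\mathcal A(\hat s):\operatorname{sgn}(z_i)\ne\operatorname{sgn}(\mu_i)\}.$$
For $i\in\mathcal N$, the function $e^{\mu_iz}$ is nonincreasing in $|z|$ on the half-line containing $z_i$. So these indices fall in $\mathcal A(\hat s)$ independently, each with probability at least $1/2$.

Let $Y=|\mathcal N\cap\mathcal A(\hat s)|$. The proportion of false sign declarations is at most $q(|\mathcal N|-Y)/(1+Y)$. Since $Y$ stochastically dominates $\mathrm{Bin}(|\mathcal N|,1/2)$, we have $\mathbb E[(1+|\mathcal N|)/(1+Y)]\le2$. Hence $\mathrm{dFDR}\le q$.

For the second claim, use Theorem 3.1, Theorem 3.2(ii), and (E.1) applied to the $u_i$. For large $m$, with probability at least $1-2/m$,
$$\big||\mathcal R(s)|-\hat R(s)\big|\le\gamma_m\quad\text{and}\quad\big||\mathcal A(s)|-\hat A(s)\big|\le\gamma_m\qquad\text{for all }s.$$
On this event, any $s$ with $1+|\mathcal A(s)|+4\gamma_m\le q|\mathcal R(s)|$ is feasible for the problem defining $\hat s$. Hence $|\mathcal R(\hat s)|\ge|\mathcal R(s)|-2\gamma_m$. Moreover,
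$$1+|\mathcal A(\hat s)|\le q\hat R(\hat s)-\gamma_m\le q|\mathcal R(\hat s)|,$$
so the declarations are made. ∎

*Proof of Proposition 4.2.* Write $z=z_1$. The criterion is finite at $\delta_0$. By $\log t\le t-1$, it suffices to show that, for every $\mu\ne0$,
$$\mathbb E\,\frac{\phi(z-\mu)+\phi(\tilde z-\mu)}{\phi(z)+\phi(\tilde z)}=e^{-\mu^2/2}\,\mathbb E\,\frac{\phi(z)\cosh\mu z+\phi(\tilde z)\cosh\mu\tilde z}{\phi(z)+\phi(\tilde z)}<1.$$
The equality uses the symmetry of $G$.

Let $x\ge y$ be the two values $|z|$ and $|\tilde z|$, so that $\Phi(x)+\Phi(y)=3/2$. Put $c_j=(2j-1)!!$. Comparing power series in $\mu$, it is enough to prove that, for every $j\ge1$,
$$x^{2j}e^{-x^2/2}+y^{2j}e^{-y^2/2}<c_j\big(e^{-x^2/2}+e^{-y^2/2}\big).$$
This is clear when $x\le1$, since $y<1$.

If $x>1$, then $y<0.41$, so $(1-y^2)e^{-y^2/2}>0.76$. Also $x^{2j}e^{-x^2/2}\le(2j/e)^j\le0.74\,c_j$. Indeed, the ratio $(2j/e)^j/c_j$ equals $2/e$ for $j=1$, and is at most $e^{1/24}/\sqrt2$ for $j\ge2$ by Stirling's bounds. Therefore
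$$x^{2j}e^{-x^2/2}<c_j(1-y^2)e^{-y^2/2}\le(c_j-y^{2j})e^{-y^2/2},$$
as required. ∎
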